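\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textsf{#1}}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Learning Price Impact: A Short Proof of Logarithmic Regret for CTRACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the CTRACE policy of Park and Van Roy, in which a trader learns price impact from her own orders. They proved that its expected regret over $T$ periods is $O(\log^2 T)$. We give a short proof of an explicit $O(\log T)$ bound under weaker hypotheses. The update rule makes each estimate accurate when it is computed, and a Lyapunov identity shows that an estimate cannot grow old unless a certain martingale is large. Doob's inequality then finishes the proof, with no confidence region, tail bound or perturbation analysis. By a separate argument, we also recover the original inequality with its original constants, up to one misprinted exponent.
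\end{abstract}

{\it Key words}: price impact, adaptive control, expected regret, maximal inequality

\section{Introduction}

An order that is large relative to the available liquidity moves the price against the trader who submits it. Execution strategies that account for this effect, such as those of \citet{BL} and \citet{AC}, need a model of it. A trader who fits that model to her own orders faces a reinforcement learning problem. Her estimate determines how she trades, and her trades determine what she learns.

\citet{PVR} cast this as a linear-quadratic control problem and proposed the confidence-triggered regularized adaptive certainty equivalent policy (CTRACE). The policy trades as though a ridge estimate were correct. It replaces that estimate only when the smallest eigenvalue of the Gram matrix of the regressors reaches a threshold that grows linearly in time. Their main result, Theorem 4 of the 2012 preprint whose numbering we follow, is an explicit $O(\log^2T)$ bound on expected regret. The proof has four stages. The Gram matrix is shown to concentrate under a fixed feedback. A perturbation analysis extends this to feedback that varies in a small neighborhood. Confidence ellipsoids bound the time needed to enter that neighborhood. Finally, the horizon is split into phases on an event of high probability.

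We obtain a better rate without these stages. Let $\theta_t$ be the estimate in force at time $t$, let $\theta^*$ be the true parameter, and let $s\le t$ be the latest update time. Then
\[
t\,\|\theta_t-\theta^*\| = s\,\|\theta_s-\theta^*\| + (t-s)\,\|\theta_s-\theta^*\|.
\]
The first term is controlled by a martingale because the eigenvalue test was passed at time $s$. The second is controlled by another martingale because no update has occurred since $s$, although a constant feedback excites the market faster than the threshold grows. Both martingales are of order $\sqrt t$ in mean square. Hence $\E\|\theta_t-\theta^*\|^2=O(1/t)$, and summing over $t$ bounds the regret.

Several ingredients come from \citet{PVR}, and we reprove them. These are the regret identity, the bound on the state (their Lemma 6), and the Lyapunov equation for the sample covariance (in the proof of their Lemma 3; see also \citet{AT}). They also observed, in the proof of their Theorem 3, that a constant feedback eventually forces an update. What we add is to use this observation at every time and on every sample path, through the decomposition above. Bounding least-squares error by way of the smallest eigenvalue is classical \citep{LW}.

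Similar rates are known for other adaptive controllers. \citet{CCK}, \citet{LRM} and \citet{VZL} obtain $O(\log^2T)$ expected regret under structural conditions. \citet{JP} obtain $O(\log T)$ by integrating tail bounds. \citet{Liu} obtains $O(\log T)$ from mean-square errors on deterministic doubling epochs, and \citet{Lee} converts mean-square errors into trading regret when trades do not affect the observations. \citet{NZ} study episodic learning of price impact. These works analyze other policies, and we know of no other proof for CTRACE.

The paper makes the following contributions.
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item We bound the estimation error of CTRACE pathwise by two martingales.
\item We deduce an explicit $O(\log T)$ regret bound for every horizon. It needs only a finite variance of the price noise, and it allows a wider range of tuning parameters.
\item We show that the same lemmas, with two standard tail bounds, also yield the particular constants of \citet{PVR}. Parts (a) and (b) do not depend on this.
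\end{enumerate}

Section \ref{sec:model} sets out the model and the regret identity. Section \ref{sec:ctrace} defines the policy and states the results, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Model Description}

The model is that of \citet{PVR}.

\head{Decision Variable and State}
In period $t$ the trader buys $u_t\in\R$ shares. Her position $x_t\in\R$, the transient impact variables $d_t\in\R^M$ and the observed factors $f_t\in\R^K$ evolve as
\[
x_t=x_{t-1}+u_t,\qquad d_t=\diag(r)d_{t-1}+\1u_t,\qquad f_t=\Phi f_{t-1}+\omega_t .
\]
The rates $r_1,\dots,r_M\in[0,1)$ are distinct, and $\Phi$ is stable, meaning that its spectral radius is below one. We write this as $z_t=Az_{t-1}+Bu_t+W_t$, where $z_t=(x_t,d_t,f_t)$, $B=(1,\1,0)$ and $W_t=(0,0,\omega_t)$. The initial state $z_0$ is fixed.

\head{Price Dynamics}
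The price change is
\[
\Delta p_t=g^\top f_{t-1}+\psi_t^\top\theta^*+\epsilon_t,\qquad \psi_t=(u_t,\;d_t-d_{t-1})\in\R^{M+1}.
\]
Only the vector $\theta^*$ of permanent and transient impact coefficients is unknown.

\head{Objective Function}
The cost in period $t$ is $\rho\Sigma_\epsilon x_t^2-x_{t-1}\Delta p_t$, where $\rho>0$ measures risk aversion and $\Sigma_\epsilon$ is the variance of $\epsilon_t$.

\begin{assumption}
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item $\omega_t$ and $\epsilon_t$ are martingale differences for a filtration $\{\F_t\}$, with $\|\omega_t\|\le C_\omega$, $\E[\omega_t\omega_t^\top|\F_{t-1}]=\Omega\succ0$ and $\E[\epsilon_t^2|\F_{t-1}]=\Sigma_\epsilon>0$.
\item $\theta^*$ lies in the compact convex set $\Theta=\{\theta:0\le\theta\le\theta_{\max},\ \1^\top\theta\ge\beta\}$, where $\beta>0$.
\end{enumerate}
\end{assumption}

\head{Notations}
$\|\cdot\|$ is the Euclidean or operator norm, and $\vee$, $\wedge$ denote maximum and minimum. Put $\tilde\Omega=\E[W_tW_t^\top]$ and $\vartheta=\|\theta_{\max}\|$. Points of $\Theta$ have norm at most $\vartheta$ and lie within $\vartheta$ of one another.

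\subsection{Existence of Optimal Solution}

Given $(z,u)$, write $z'=Az+Bu=(x',d',f')$. The conditional mean cost under parameter $\theta$ is
\[
\ell_\theta(z,u)=\rho\Sigma_\epsilon x'^2-x\big(g^\top f+\theta^\top(u,\,d'-d)\big).
\]
The Riccati equation asks for a symmetric matrix $P$, a number $D>0$ and a row vector $L$ such that
\begin{equation}\label{eq:ric}
\ell_\theta(z,u)+z'^\top Pz'-z^\top Pz=D\,(u-Lz)^2\qquad\text{for all }z,u .
\end{equation}
Necessarily $D=\rho\Sigma_\epsilon+B^\top PB$. The optimal gain $L(\theta)$ comes from the solution for which $G(\theta)=A+BL(\theta)$ is stable; see Proposition \ref{prop:wp}. The next assumption is implied by Assumption 2 of \citet{PVR}.

\begin{assumption}\label{as:L}
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item $\|L(\theta)-L(\theta')\|\le C_L\|\theta-\theta'\|$ on $\Theta$.
\item The block $L_f(\theta)$ of $L(\theta)$ that multiplies $f$ is nonzero on $\Theta$.
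\end{enumerate}
\end{assumption}

Fix $\xi\in(0,1)$, and fix $N$ with $\|G(\theta)^N\|\le\xi$ on $\Theta$. Such an $N$ exists: cover $\Theta$ by finitely many open sets, on each of which some power of $G$ has norm below $\xi$, and multiply the exponents. Let $c=\max_{0\le j<N}\sup_\Theta\|G(\theta)^j\|$ and take $C_g\ge c$. Then
\begin{equation}\label{eq:decay}
\|G(\theta)^j\|\le c\,\xi^{\lfloor j/N\rfloor}\le C_g\,\xi^{\lfloor j/N\rfloor},
\end{equation}
so that
\[
\sum_{j\ge0}\|G(\theta)^j\|\le H:=\frac{C_g}{\xi(1-\xi^{1/N})},\qquad
\sum_{j\ge0}\|G(\theta)^j\|^2\le h:=\frac{C_g^2}{\xi^2(1-\xi^{2/N})}.
\]
Following \citet{PVR}, we take $C_g$ large enough that $\|z_0\|\le2HC_\omega$.

If $u_t=L(\theta)z_{t-1}$, then $\psi_t=U(\theta)z_{t-1}$, where $U(\theta)=[I_{M+1}\ \ 0]\,(G(\theta)-I)$ has norm at most $C_g+1$. The stationary covariance $\Pi(\theta)=\sum_{j\ge0}G^j\tilde\Omega\,(G^j)^\top$ satisfies $\Pi=G\Pi G^\top+\tilde\Omega$. Define
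\[
\um=\inf_{\Theta}\lmin(\Pi(\theta)),\qquad \ul=\inf_\Theta\lmin\big(U(\theta)\Pi(\theta)U(\theta)^\top\big).
\]
The following facts are due to \citet{PVR}. They show that the policy is well defined and that the hypotheses below can be met.

\begin{proposition}\label{prop:wp}
(a) For each $\theta\in\Theta$, equation \eqref{eq:ric} has a unique solution with $A+BL$ stable. (b) Under Assumption \ref{as:L}, $\um>0$ and $\ul>0$.
\end{proposition}

\subsection{Performance Measure: Regret}

From now on $P$ and $D$ refer to $\theta^*$. The expected regret $\bar R_T$ of a policy is its expected cost over $T$ periods minus that of the policy $u_t=L(\theta^*)z^*_{t-1}$, started from $z_0^*=z_0$. Suppose that the state is bounded. Since
\[
\E[z_t^\top Pz_t|\F_{t-1}]=(Az_{t-1}+Bu_t)^\top P(Az_{t-1}+Bu_t)+\tr(P\tilde\Omega),
\]
summing \eqref{eq:ric} along the two trajectories and subtracting gives
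\begin{equation}\label{eq:regret}
\bar R_T=\E\big[z_T^{*\top}Pz_T^*-z_T^\top Pz_T\big]+D\sum_{t=1}^T\E\big(u_t-L(\theta^*)z_{t-1}\big)^2 .
\end{equation}

\section{Analysis of the CTRACE Policy}\label{sec:ctrace}

The policy has a penalty $\kappa\ge0$, a threshold $C_v>0$ and an integer waiting time $\tau$.

\begin{quote}
\textbf{\textsf{Algorithm 1 (CTRACE)}} Choose $\theta_0\in\Theta$, set $V_0=\kappa I$, and count $0$ as an update time. For $t=1,2,\dots$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Trade $u_t=L(\theta_{t-1})z_{t-1}$ and set $V_t=V_{t-1}+\psi_t\psi_t^\top$.
\item If $\lmin(V_t)\ge\kappa+C_vt$ and at least $\tau$ periods have passed since the last update, then $t$ is an update time and
\[
\theta_t=\argmin_{\theta\in\Theta}\ \sum_{k=1}^t\big(\Delta p_k-g^\top f_{k-1}-\psi_k^\top\theta\big)^2+\kappa\|\theta\|^2 .
\]
\item Otherwise $\theta_t=\theta_{t-1}$.
\end{enumerate}
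\end{quote}

Throughout, we impose the original condition on the waiting time,
\begin{equation}\label{eq:dwell}
\tau\ge N\log(2C_g/\xi)/\log(1/\xi).
\end{equation}
In particular $\tau\ge2$. A \emph{switching trajectory} is a process $z_t=G(\theta_{t-1})z_{t-1}+W_t$ started at $z_0$, where $\theta_t\in\Theta$ is adapted and changes only at times $0=t_0<t_1<\cdots$ that are at least $\tau$ apart. Both CTRACE and the optimal policy produce switching trajectories.

\begin{lemma}\label{lem:bound}
On a switching trajectory, $\|z_t\|\le C_z:=(2C_g+1)HC_\omega$ and $\|\psi_t\|\le C_\psi:=(C_g+1)C_z$.
\end{lemma}

By \eqref{eq:regret} and Assumption \ref{as:L}(a), the regret of CTRACE therefore satisfies
\begin{equation}\label{eq:reduce}
\bar R_T\le2\|P\|C_z^2+DC_L^2C_z^2\sum_{t=0}^{T-1}\E\|\theta_t-\theta^*\|^2 .
\end{equation}
To bound the sum we use the martingales
\[
S_t=\sum_{k=1}^t\psi_k\epsilon_k,\qquad Y_t=\sum_{k=1}^t\big(z_kz_k^\top-\E[z_kz_k^\top|\F_{k-1}]\big).
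\]
The single martingale $Y$ controls the sample covariance on every interval of constant feedback. The estimate is pathwise, so the interval and the feedback may be random.

\begin{lemma}\label{lem:gram}
On a switching trajectory, whenever $\theta_k=\theta_s$ for $s\le k<t$,
\[
\Big\|\sum_{k=s}^{t-1}z_kz_k^\top-(t-s)\Pi(\theta_s)\Big\|\le h\big(\|Y_t-Y_s\|+C_z^2\big).
\]
\end{lemma}

The next theorem is the heart of the paper. Put
\[
\tau_0=\tau+\frac{\kappa}{C_v},\qquad b=\frac{2C_\psi\sqrt{\Sigma_\epsilon}}{C_v}+\frac{5\vartheta hC_\psi^2}{\ul-C_v}.
\]

\begin{theorem}[Estimation Error]\label{thm:est}
If $0<C_v<\ul$, then under CTRACE, for all $t\ge1$,
\begin{equation}\label{eq:path}
t\,\|\theta_t-\theta^*\|\le\vartheta\tau_0+\frac{1}{C_v}\max_{k\le t}\|S_k\|+\frac{\vartheta h(C_g+1)^2}{\ul-C_v}\Big(2\max_{k\le t}\|Y_k\|+C_z^2\Big)\quad a.s.
\end{equation}
Consequently $\big(\E\|\theta_t-\theta^*\|^2\big)^{1/2}\le\vartheta\tau_0/t+b/\sqrt t$.
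\end{theorem}

\begin{theorem}[Logarithmic Expected Regret]\label{thm:log}
If $0<C_v<\ul$, then under CTRACE, for all $T\ge1$,
\[
\bar R_T\le2\|P\|C_z^2+DC_L^2C_z^2\big(4\tau_0\vartheta^2+2b^2\log T\big).
\]
\end{theorem}

The $O(\log^2T)$ theorem of \citet{PVR} assumes in addition that
\begin{equation}\label{eq:extra}
M\ge2,\qquad\kappa>0,\qquad C_v<\tfrac78\ul,\qquad \E[e^{y\epsilon_t}|\F_{t-1}]\le e^{C_\epsilon^2y^2/2}\ \text{ for all }y\in\R .
\end{equation}
Theorem \ref{thm:log} thus gives a better rate under fewer hypotheses. Its constants are different, however, and need not be smaller at every horizon. So that nothing in the original statement is lost, we also derive that statement.

Fix $\nu\in(\xi,1)$ and $T\ge2$. Let $G_*,U_*,\Pi_*$ be the values of $G,U,\Pi$ at $\theta^*$, and put $\mu_*=\lmin(\Pi_*)$, $\lambda_*=\lmin(U_*\Pi_*U_*^\top)$ and $\tilde C=\frac38\lambda_*$. With $n_z=M+K+1$, define
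\begin{gather*}
q=\frac{(n_z+1)^2}{6\sqrt3},\qquad a=\frac{32hC_z^2n_z}{\um},\qquad a_*=\frac{32hC_z^2n_z}{\mu_*},\qquad
\chi=\frac{\nu^3(1-\nu^{1/N})^3}{42NC_g^{N+1}C_\omega^2},\\
\eta=\chi\mu_*\wedge\frac{\chi\lambda_*}{(1+\|U_*\|)^2}\wedge\frac{\nu-\xi}{NC_g^{N-1}},\qquad
\bar\epsilon=\frac{\eta}{\sqrt{M+1}\,C_L},\\
\zeta(t)=2C_\epsilon\sqrt{(M+1)\log(C_\psi^2t/\kappa+M+1)+2\log(2T)}+2\sqrt\kappa\,\vartheta,\\
\tau_1=8a^2\log(qT)\vee8a^3\vee216\vee\tau,\qquad
\tau_3=8a_*^2\log(qT)\vee8a_*^3\vee216\vee\frac{3C_z(2C_\omega+C_z)}{C_\omega^2}.
\end{gather*}
Let $\tau_2$ be any number that is at least
\begin{equation}\label{eq:tau2}
\left(\frac{8C_\epsilon^2C_\psi(M+1)+4\sqrt{4C_\epsilon^4C_\psi^2(M+1)^2+\kappa C_\epsilon^2C_v\bar\epsilon^2\big((M+1)^{3/2}+2\log(2T)\big)}}{\sqrt\kappa\,C_v\bar\epsilon^2}\right)^{2}\vee\frac{16\kappa\vartheta^2}{C_v\bar\epsilon^2}.
\end{equation}
Finally, put $n_0=\tau_1+\tau_2$, $\tau^*=n_0+\tau_3$ and $\Lambda(t)=\kappa+\tilde Ct-(\tilde C-C_v)_+n_0$.

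\begin{theorem}[The Bound of Park and Van Roy]\label{thm:orig}
Under \eqref{eq:extra}, CTRACE satisfies
\[
\bar R_T\le2\|P\|C_z^2+DC_L^2C_z^2\left((n_0+1)\vartheta^2+\tau_3\bar\epsilon^2+\frac{\tau\zeta(T)^2}{\tilde C}\log\frac{\Lambda(T-1)}{\Lambda(\tau^*-1)}\,\1\{T>\tau^*\}\right).
\]
\end{theorem}

This is their Theorem 4, with two points of interpretation. First, their symbol $\underline\lambda^*_{zz}$ is not defined in the preprint, and we read it as $\um$. Second, the last entry of \eqref{eq:tau2} is printed there with $\kappa^2$ in place of $\kappa$. We regard this as a misprint, because that entry serves to ensure $2\sqrt\kappa\,\vartheta\le\frac12\bar\epsilon\sqrt{C_vt}$. Theorem \ref{thm:orig} covers the printed value whenever $\kappa\ge1$. For $\kappa<1$ we prove only the corrected form. Theorem \ref{thm:log} is unaffected.

\section{Conclusion}\label{sec:end}

The eigenvalue test in CTRACE is informative whichever way it comes out. A success bounds the error of the new estimate, and a failure bounds the age of the old one. Together these give logarithmic expected regret from second moments alone. The waiting time \eqref{eq:dwell} is needed only to keep the state bounded. It would be of interest to cover $\tau=1$, the value used in the simulations of \citet{PVR}.

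\appendix
\section{Proofs}

\head{Proof of Proposition \ref{prop:wp}}
(a) We use the standard theorem that \eqref{eq:ric} has a unique stabilizing solution when $(A,B)$ is stabilizable and the cost is positive definite in $(z,u)$ \citep{LR}. Here $u=-x$ stabilizes. Write $\sim$ between two quadratic forms that differ by $F(z')-F(z)$ for a quadratic form $F$. Replacing the cost by an equivalent form only shifts $P$. We have $x'^2\sim\frac12(x^2+x'^2)$, $-xu\sim\frac12u^2$, and
\[
-x(d_m'-d_m)\sim ud_m'\sim\tfrac12r_m(d_m'-d_m)^2+(1-r_m)d_m'^2\ge0 .
\]
As $\theta\ge0$, the cost is equivalent to a form that is at least $\alpha(x^2+u^2)-xg^\top f$, with $\alpha>0$. Also $0\sim\|d\|^2-\|d'\|^2\ge\alpha_1\|d\|^2-\alpha_2u^2$ with $\alpha_1>0$, and $0\sim\|f\|^2$ by the Lyapunov equation for $\Phi$. Adding a small multiple of the former and a large multiple of the latter makes the cost positive definite.

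(b) The kernel of $\Pi$ is $\{v:\tilde\Omega(G^\top)^jv=0\text{ for all }j\ge0\}$. If it is nonzero, then $G$ has a complex left eigenvector $v^\top$ with zero $f$-block. The $f$-block of the eigenvector equation reads $(v^\top B)L_f=0$. So $v^\top B=0$, and $v^\top$ is a left eigenvector of $A$. Since $1,r_1,\dots,r_M$ are distinct, $v$ is a multiple of one of the first $M+1$ coordinate vectors, which contradicts $v^\top B=0$. Thus $\Pi\succ0$. The matrix $U$ has full row rank because $G-I$ is invertible. By \eqref{eq:decay}, $\Pi$ is continuous on the compact set $\Theta$, so both infima are positive. \qed

\head{Proof of Lemma \ref{lem:bound}}
For $0\le j\le t_{i+1}-t_i$ we have $\|z_{t_i+j}\|\le\|G(\theta_{t_i})^j\|\,\|z_{t_i}\|+HC_\omega$. By \eqref{eq:decay} and \eqref{eq:dwell}, $\|G(\theta_{t_i})^j\|$ is always at most $C_g$, and it is at most $\frac12$ when $j\ge\tau$. Induction gives $\|z_{t_i}\|\le2HC_\omega$, and then $\|z_t\|\le C_z$ for all $t$. The bound on $\psi_t$ follows from $\|U\|\le C_g+1$. \qed

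\head{Proof of Lemma \ref{lem:gram}}
Let $G=G(\theta_s)$, and let $X$ be the matrix to be bounded. For $s<k\le t$,
\[
z_kz_k^\top=Gz_{k-1}z_{k-1}^\top G^\top+\tilde\Omega+Y_k-Y_{k-1}.
\]
Summing over $k$ and using $\Pi=G\Pi G^\top+\tilde\Omega$ gives
\[
X-GXG^\top=E:=Y_t-Y_s+z_sz_s^\top-z_tz_t^\top .
\]
Hence $X=\sum_{j\ge0}G^jE(G^j)^\top$ and $\|X\|\le h\|E\|$. Finally, $\|z_sz_s^\top-z_tz_t^\top\|\le C_z^2$, because both matrices lie between $0$ and $C_z^2I$. \qed

\head{Proof of Theorem \ref{thm:est}}
Let $s\le t$ be the latest update time and put $e=\theta_t-\theta^*=\theta_s-\theta^*$. Note that $\lmin(V_s)\ge\kappa+C_vs$, even if $s=0$.

\emph{The estimate was accurate at time $s$.} If $s\ge1$, the gradient of the least-squares objective at $\theta_s$ is $2(V_se+\kappa\theta^*-S_s)$. Optimality over the convex set $\Theta$, which contains $\theta^*$, gives
\begin{equation}\label{eq:ls}
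e^\top V_se\le e^\top(S_s-\kappa\theta^*).
\end{equation}
Therefore $C_vs\|e\|\le\|S_s\|+\kappa\vartheta$. This is trivially true for $s=0$ as well.

\emph{The estimate is not old.} If $t-s\ge\tau$, then the eigenvalue test failed at time $t$. Since $\lmin$ is superadditive,
\begin{equation}\label{eq:fail}
\lmin(V_t-V_s)\le\lmin(V_t)-\lmin(V_s)<C_v(t-s).
\end{equation}
But $V_t-V_s=U(\theta_s)\big(\sum_{k=s}^{t-1}z_kz_k^\top\big)U(\theta_s)^\top$, so Lemma \ref{lem:gram} gives
\[
\lmin(V_t-V_s)\ge\ul\,(t-s)-h(C_g+1)^2\big(\|Y_t-Y_s\|+C_z^2\big).
\]
Whether or not $t-s\ge\tau$, it follows that
\[
t-s\le\tau+\frac{h(C_g+1)^2}{\ul-C_v}\big(\|Y_t-Y_s\|+C_z^2\big).
\]
Substituting the two bounds into $t\|e\|\le s\|e\|+(t-s)\vartheta$ proves \eqref{eq:path}.

\emph{Second moments.} Martingale increments are orthogonal, so $\E\|S_t\|^2\le\Sigma_\epsilon C_\psi^2t$ and, in the Frobenius norm, $\E\|Y_t\|_F^2\le C_z^4t$. Doob's inequality states that $\E\max_{k\le t}\|X_k\|^2\le4\E\|X_t\|^2$ for a martingale $X$ in a Euclidean space. The two maxima in \eqref{eq:path} thus have $L^2$ norms at most $2C_\psi\sqrt{\Sigma_\epsilon t}$ and $2C_z^2\sqrt t$. So the right side of \eqref{eq:path} has $L^2$ norm at most $\vartheta\tau_0+b\sqrt t$. \qed

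\head{Proof of Theorem \ref{thm:log}}
In the sum in \eqref{eq:reduce}, the terms with $t\le\lceil\tau_0\rceil$ contribute at most $(\tau_0+2)\vartheta^2\le2\tau_0\vartheta^2$. By Theorem \ref{thm:est}, the others contribute at most
\[
\sum_{\lceil\tau_0\rceil<t<T}\Big(\frac{2\vartheta^2\tau_0^2}{t^2}+\frac{2b^2}{t}\Big)\le2\tau_0\vartheta^2+2b^2\log T. \qed
\]

\medskip
The proof of logarithmic regret is now complete. What follows serves only to match the original constants.

\head{Proof of Theorem \ref{thm:orig}}
We use two published tail bounds.
\begin{enumerate}[(i)]
\item \citet[Theorem 1]{APS}: if $\psi_t$ is predictable, $\kappa>0$, and $\epsilon_t$ is sub-Gaussian as in \eqref{eq:extra}, then with probability at least $1-\delta$, for all $s$,
\[
S_s^\top V_s^{-1}S_s\le C_\epsilon^2\big(\log\det(V_s/\kappa)+2\log(1/\delta)\big).
\]
\item The Azuma--Hoeffding inequality \citep{Hoe,Azu}: if $X_k$ is adapted and $|X_k|\le C$, then $\big|\sum_{k=1}^n(X_k-\E[X_k|\F_{k-1}])\big|$ exceeds $y$ with probability at most $2e^{-y^2/(2nC^2)}$.
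\end{enumerate}
Write $s(t)$ for the latest update time up to $t$. Let $\sigma$ be the first update time that is at least $\tau_2$. Let $\bar z$ be the switching trajectory that follows CTRACE until time $\sigma$ and uses $\theta^*$ from then on. Note that $\um\le\tr\Pi(\theta)\le hC_\omega^2\le C_z^2$ for every $\theta$, so $a,a_*\ge1$. Also $q\ge2$ and $n_z^2\le11q$.

\emph{Step 1: a good event.} Consider an interval $[s,t)$ with $t\le T$ and length $n\ge\tau_1/2$. By (ii), a given entry of $Y_t-Y_s$ exceeds $2nC_z^2/a$ in absolute value with probability at most $2e^{-2n/a^2}\le2(qT)^{-8}$. There are $n_z^2$ entries and at most $T^2$ intervals. Outside an event of probability $1/(4T)$, we therefore have $h\|Y_t-Y_s\|\le n\um/16$ on all these intervals. Also $hC_z^2\le n\um/16$, since $n\ge a$. If the parameter is a constant $\theta$ on the interval, Lemma \ref{lem:gram} gives
\begin{equation}\label{eq:sand}
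\tfrac78n\,\Pi(\theta)\preceq\sum_{k=s}^{t-1}z_kz_k^\top\preceq\tfrac98n\,\Pi(\theta).
\end{equation}
The same argument, with $a_*$ and $\mu_*$, gives \eqref{eq:sand} for $\bar z$ and $\theta^*$ on all intervals after $\sigma$ of length at least $\tau_3/2$, outside another event of probability $1/(4T)$. Lastly, (i) with $\delta=1/(2T)$, inequality \eqref{eq:ls} and Cauchy--Schwarz give
\begin{equation}\label{eq:conf}
\|\theta_s-\theta^*\|^2\le\frac{\zeta(s)^2}{4\lmin(V_s)}\qquad\text{at every update time }s\ge1 .
\end{equation}
The exceptional events have total probability at most $1/T$, so they contribute at most $\vartheta^2$ to the sum in \eqref{eq:reduce}. We now work outside them, with $t\le T$.

\emph{Step 2: times $t<\tau^*$.} Since $C_v<\frac78\ul$, inequalities \eqref{eq:fail} and \eqref{eq:sand} force
\begin{equation}\label{eq:lag}
t-s(t)<\tau\vee(\tau_1/2).
\end{equation}
In particular $t-s(t)\le\tau_1-1$, so $s(t)\ge\tau_2$ whenever $t\ge n_0-1$.

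For $s\ge\tau_2$, each of the two summands of $\zeta(s)$ is at most $\frac12\bar\epsilon\sqrt{C_vs}$. For the second summand, this is the second entry of \eqref{eq:tau2}. For the first, use $\log(y+M+1)\le\sqrt y+\sqrt{M+1}$; the first entry of \eqref{eq:tau2} is the square of the positive root of the resulting quadratic in $\sqrt s$. So \eqref{eq:conf} gives $\|\theta_t-\theta^*\|\le\bar\epsilon/2$ whenever $s(t)\ge\tau_2$. The times $t<\tau^*$ thus contribute at most
\[
n_0\vartheta^2+(\tau_3+2)\bar\epsilon^2/4\le n_0\vartheta^2+\tau_3\bar\epsilon^2 .
\]

\emph{Step 3: times $t\ge\tau^*$.} Put $s=s(t)$. Then $s>0$, so $s\ge\tau$, and \eqref{eq:lag} gives $s\ge t/2$. We claim that
\begin{equation}\label{eq:claim}
\tilde C(t-n_0)\le\tau\,\lmin(V_s).
\end{equation}
Granting this, $\Lambda(t)\le\kappa+C_vn_0+\tilde C(t-n_0)\le(2+\tau)\lmin(V_s)$. By \eqref{eq:conf}, $\|\theta_t-\theta^*\|^2\le\tau\zeta(T)^2/\Lambda(t)$. Comparing the sum over $\tau^*\le t<T$ with $\int_{\tau^*-1}^{T-1}dt/\Lambda(t)$ gives the last term of the theorem. It remains to prove \eqref{eq:claim}.

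\emph{Case $\tau>\tau_1/2$.} Here \eqref{eq:sand} applies between every two consecutive updates, so $\lmin(V_s)\ge\frac78\ul s\ge\frac7{16}\ul t$. It suffices to show that $\lambda_*\le\tau\ul$. We have $U(G-I)^{-1}=[I\ \ 0]$ and $\|(G-I)^{-1}\|\le H\le2h$, so $\ul\ge\um/(4h^2)$. Moreover $\lambda_*\le(C_g+1)^2C_z^2\le4hC_z^2$. Hence $\lambda_*/\ul\le16h^3C_z^2/\um\le a^3\le\tau$.

\emph{Case $\tau\le\tau_1/2$.} Applying \eqref{eq:lag} at times $\sigma-1$ and $t$ gives
\[
n:=s-\sigma>t-n_0-1\ge(t-n_0)/2\ge\tau_3/2 .
\]
Put $H_*=\sum_j\|G_*^j\|$, $Q=\tr\Pi_*$ and $N'=N/(1-\xi)$. By \eqref{eq:decay}, $H_*\le cN'$ and $Q\le c^2N'C_\omega^2$. Next, $\nu(1-\nu^{1/N})\le(1-\nu)/N\le1/N'$. Also $c^3\le C_g^{N+1}$, because $c=1$ when $N=1$. These facts give $\chi\le1/(42H_*Q)$. As $\mu_*\le Q$, the first entry of $\eta$ and the geometric mean of its first two entries yield
\begin{equation}\label{eq:eta}
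H_*\eta\le\frac1{42},\qquad(1+\|U_*\|)H_*\eta\le\frac1{42}\sqrt{\lambda_*/Q}.
\end{equation}

Let $|\cdot|$ be the $\ell_2$ norm of a sequence over $\sigma\le k<s$. For these $k$, Step 2 shows that $G(\theta_k)-G_*$ and $U(\theta_k)-U_*$ have norm at most $\eta$. We have $z_\sigma=\bar z_\sigma$ and
\[
z_{k+1}-\bar z_{k+1}=G_*(z_k-\bar z_k)+(G(\theta_k)-G_*)z_k .
\]
Young's convolution inequality gives $|z-\bar z|\le H_*\eta|z|$. By \eqref{eq:sand}, $|\bar z|^2\le\frac98nQ$, so \eqref{eq:eta} gives $|z|\le2\sqrt{nQ}$. Consequently
\[
\big|(\psi_{k+1}-U_*\bar z_k)_k\big|\le\|U_*\|\,|z-\bar z|+\eta|z|\le(1+\|U_*\|)H_*\eta|z|\le\tfrac1{21}\sqrt{n\lambda_*}.
\]
For every unit vector $v$, \eqref{eq:sand} also gives $|(v^\top U_*\bar z_k)_k|^2\ge\frac78n\lambda_*$. By the triangle inequality,
\[
\lmin(V_s)\ge\Big(\sqrt{7/8}-\tfrac1{21}\Big)^2n\lambda_*\ge\tfrac34n\lambda_*\ge\tilde C(t-n_0),
\]
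which proves \eqref{eq:claim}. \qed

\end{document}
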